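\documentclass[11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\bv}[1]{{\boldsymbol #1}}
\newcommand{\balpha}{\bv{\alpha}}
\newcommand{\bvarphi}{\bv{\varphi}}
\newcommand{\brho}{\bv{\rho}}
\newcommand{\ba}{\bv{a}}
\newcommand{\bc}{\bv{c}}
\newcommand{\bp}{\bv{p}}
\newcommand{\bu}{\bv{u}}
\newcommand{\bw}{\bv{w}}
\newcommand{\bx}{\bv{x}}
\newcommand{\by}{\bv{y}}
\newcommand{\bz}{\bv{z}}
\newcommand{\bF}{\bv{F}}
\newcommand{\bH}{\bv{H}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\fg}{\mathbf{g}}
\newcommand{\hd}{\widehat{\bv{d}}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calZ}{\mathcal{Z}}
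\newcommand{\sel}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Optimizing the Kelvin force: discretization error estimates uniform in the cost of control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
Antil, Nochetto and Venegas introduced a backward Euler scheme for the nonconvex problem of generating a prescribed Kelvin force in a moving subdomain. For a fixed cost of control $\lambda$ they proved, without a rate, that the optimal values converge and that a subsequence of global minimizers converges weakly. Under the same hypotheses we show that the latter convergence is strong, and that the optimal values converge uniformly in $\lambda\in(0,\infty)$. If the data have H\"older smoothness $r>0$ in time, the error in the optimal value for the time step $\tau$ is at most
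$C(\tau^{\min\{r,1\}}+\lambda^{\gamma/2}\min\{1,\tau^2/\lambda\})$, with $\gamma=r/(r+1)$ and $C$ independent of $\lambda$ and $\tau$. For piecewise analytic data it is at most $C\tau$. No second order condition is assumed. The resulting uniform rate $\tau^{r/(r+1)}$ is optimal, in the worst case over targets, for every configuration of two or more dipoles with distinct positions and a common symmetric bound on the intensities. For targets perturbed at random along a complete system of directions, the optimal forces converge in mean square uniformly in $\lambda$. We also prove uniform convergence of the optimal values when the final time is minimized.

\medskip
\noindent\textbf{AMS subject classification}\quad 49M25, 49J45, 65K10, 65L11, 14P10

\section{Introduction}

A magnetizable particle in a nonuniform magnetic field $\bH$ is subject to the Kelvin force. For a linear material and a curl-free field, this force is a constant multiple of $\nabla|\bH|^2$ \cite{Ros}. It acts at a distance, so magnets placed outside the body can guide nanoparticles that carry a drug. Since the force is quadratic in the field, its design is a nonconvex problem.

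Antil, Nochetto and Venegas \cite{ANV1} represent $\bH$ by $n_p$ fixed dipoles with intensities $\balpha(t)\in\R^{n_p}$. To match a target force $\ff$ in a moving subdomain $D_t$, they minimize
\begin{equation}\label{eq:intro}
\calJ_\lambda(\balpha)=\frac12\int_0^T\big\|\nabla|\bH(\balpha)|^2-\ff\big\|^2_{\rL^2(D_t)}\,dt+\frac\lambda2\int_0^T|d_t\balpha|^2\,dt
\end{equation}
subject to box constraints and an initial condition. Let $E_\lambda$ be the optimal value, and let $E_{\lambda,\tau}$ be that of the backward Euler discretization with step $\tau$. Their main result \cite[Theorem~3.1]{ANV1} states that, for fixed $\lambda>0$, we have $E_{\lambda,\tau}\to E_\lambda$ and a subsequence of discrete global minimizers converges weakly in $\rH^1(0,T)$ to a global minimizer. They prove the same for a problem with unknown final time \cite[Theorem~3.4]{ANV1}, and later for rotating dipoles \cite[Theorem~6]{ANV2}.

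These proofs draw their compactness from the last term of \eqref{eq:intro}, and thus require $\tau\to0$ with $\lambda$ fixed. Accurate tracking, on the other hand, calls for a very small $\lambda$. The computations in \cite{ANV1} use $\lambda=10^{-5}$ and $\tau=1/80$, so that $\lambda=0.064\,\tau^2$. This leads to the question studied here: how accurate is the scheme when no relation between $\tau$ and $\lambda$ is imposed? We obtain the following answers, none of which requires a second order condition.
\begin{itemize}
\item \emph{Optimal values} (Theorem~\ref{thm:values}). Under the hypotheses of \cite{ANV1}, $E_{\lambda,\tau}\to E_\lambda$ uniformly in $\lambda>0$. If the target and the motion of $D_t$ have H\"older smoothness $r>0$ in time, then
\begin{equation}\label{eq:intro_rate}
|E_\lambda-E_{\lambda,\tau}|\le C\Big(\tau^{\min\{r,1\}}+\lambda^{\gamma/2}\min\Big\{1,\frac{\tau^2}{\lambda}\Big\}\Big)\le 2C\tau^\gamma,\qquad\gamma=\frac r{r+1},
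\end{equation}
for all $\lambda>0$ and $\tau\le1$. For piecewise analytic data, which include the examples of \cite{ANV1}, the bound is $C\tau$.
\item \emph{Sharpness} (Theorem~\ref{thm:sharp}). Suppose that there are at least two dipoles, with distinct positions and a common symmetric bound on the intensities. For small $\lambda$, the second term in \eqref{eq:intro_rate} is then attained, up to the first one, by targets from a bounded set of the H\"older class. Hence $\tau^\gamma$ is the exact worst-case rate, and it occurs at $\lambda=\tau^2$.
\item \emph{Minimizers} (Theorems~\ref{thm:strong} and~\ref{thm:forces}). If $\tau\to0$ and $\lambda$ tends to any limit in $[0,\infty]$, the discrete global minimizers approach the solution set of the limit problem. They do so in $\rH^1$ if the limit is positive, and in $\rL^2$, as step functions, if it is zero. For targets perturbed at random along a complete system of directions, the optimal forces converge in mean square in $\rL^2$, uniformly in $\lambda$. If the data and the perturbations have smoothness $r$, the mean square error in a weak norm obeys the bound \eqref{eq:intro_rate}.
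\item \emph{Unknown final time} (Theorem~\ref{thm:pb2}). The optimal values converge uniformly in both regularization parameters of that problem. For data of smoothness $r$, the rate $\tau^\gamma$ holds if $r\le1$ or if the two parameters are comparable.
\end{itemize}

If $d_t\balpha$ is viewed as the control, \eqref{eq:intro} is a problem with first order state constraints. Error estimates for Euler's method in this setting are due to Dontchev and Hager \cite{DH} and to Bonnans and Festa \cite{BF}. They concern a fixed problem near a solution that satisfies a coercivity condition, as does the strong convergence result \cite[Lemma~3.3]{ANV1}. Estimates for global minima of elliptic control problems are given in \cite{ADH} under a condition that forces uniqueness. Rates for the value of a fixed nonconvex problem are classical in dynamic programming \cite{CDI}; the new features of \eqref{eq:intro_rate} are its uniformity and its exponent. The influence of the cost of control on error constants is analyzed in \cite{GKVW} for convex quadratic problems, where the constants become independent of it on sufficiently fine meshes.

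The work closest to our regime is that of Braides and Yip \cite{BY}; see also \cite{BBZ}. For an energy of Allen--Cahn type, they identify three $\Gamma$-limits according to the ratio between mesh size and interface width, which corresponds to $\tau/\sqrt\lambda$ here. In \eqref{eq:intro} the wells are not prescribed. They can move, merge, or exchange their depths infinitely often. We therefore need to control how often a nearly optimal intensity has to switch between them. We do this with a device of Yomdin \cite{YC}: replace the data by Taylor polynomials and use uniform bounds from semialgebraic geometry. Two further tools are borrowed. Averaging over translated grids is used by Gobbino \cite{Gob} for finite difference energies. Passing from uniform closeness of convex functions to closeness of their gradients in the mean is used in \cite{CCM} for nearest point projections.

Section~\ref{s:min} recalls the two minimization problems and estimates the effect of the regularization on their values. Section~\ref{s:disc} bounds the discretization error in terms of this regularization error and derives the convergence results. Section~\ref{s:ex} contains the examples that prove sharpness.

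\section{Minimization and regularization}\label{s:min}

We work in the setting of \cite[Section~3]{ANV1}. Let $\Omega\subset\R^d$, $d=2,3$, be a bounded domain. The dipoles have positions $\bx_i\notin\overline\Omega$, unit directions $\hd_i$ and fields
\begin{equation}\label{eq:dipole}
\bH_i(\bx)=\Big(d\,\frac{\by\by^\top}{|\by|^2}-\mathbb I\Big)\frac{\hd_i}{|\by|^d}=-\nabla\frac{\hd_i\cdot\by}{|\by|^d},\qquad\by=\bx-\bx_i,\quad i=1,\dots,n_p.
\end{equation}
Throughout, $C$ and $c$ denote positive constants that depend neither on the regularization parameters nor on the time step.

\subsection{Problem 1: Fixed final time}

The subdomain is $D_t=\bvarphi(t)+\psi(t)\hD\subset\Omega$, where $\hD$ is a reference domain, $\bvarphi,\psi\in\rH^1(0,T)$, and $\psi>0$ on $[0,T]$. Let $Z=[\rL^2(\hD)]^d$ and $\calZ=\rL^2(0,T;Z)$. We write $\|\cdot\|$ and $\pair{\cdot,\cdot}$ for the norm and the inner product of $\calZ$. For a symmetric $n_p\times n_p$ matrix $S$ and for $\ba\in\R^{n_p}$, set
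\[
L(t)S=\psi(t)^{d/2}\Big(\nabla\sum_{i,j}S_{ij}\bH_i\cdot\bH_j\Big)\big(\bvarphi(t)+\psi(t)\,\cdot\,\big)\in Z,\qquad\Phi(t,\ba)=L(t)(\ba\ba^\top).
\]
Thus $\Phi(t,\ba)$ is the force of the intensities $\ba$, transported isometrically from $D_t$ to $\hD$. The fields \eqref{eq:dipole} are analytic near $\overline\Omega$, so the linear map $L(t)$ depends analytically on $(\bvarphi(t),\psi(t))$. We transport the target in the same way and keep the name $\ff\in\calZ$. With $\bF(\balpha)(t)=\Phi(t,\balpha(t))$, Problem~1 is to minimize
\begin{equation}\label{eq:pb1}
\calJ_\lambda(\balpha)=\frac12\|\bF(\balpha)-\ff\|^2+\frac\lambda2\int_0^T|d_t\balpha|^2\,dt
\end{equation}
over all $\balpha\in\rH^1(0,T)$ with $\balpha(0)=\balpha_0$ and $\balpha_*\le\balpha(t)\le\balpha^*$. Here $\balpha_*\le\balpha_0\le\balpha^*$ are given vectors.

\subsection{Problem 2: Minimizing the final time}

The subdomain now follows a curve of given length with an unknown speed $\theta$, and the independent variable is the arc length. To treat both problems together, we denote the arc length by $t$ and the total length by $T$. The subdomain is $\brho(t)+\psi(t)\hD$, with $\brho\in C^1[0,T]$, $|\brho'|=1$ and $\psi$ as before. We define $\Phi$ with $\brho$ in place of $\bvarphi$. Given $\beta,\lambda,\eta>0$, Problem~2 is to minimize
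\begin{equation}\label{eq:pb2}
\int_0^T\Big(W(t,\balpha,\theta)+\frac\lambda2|d_t\balpha|^2+\frac\eta2|d_t\theta|^2\Big)dt
\end{equation}
over $\balpha$ as above and $\theta\in\rH^1(0,T)$ with $\theta(0)=\theta_0$ and $\theta_*\le\theta(t)\le\theta^*$. Here $0<\theta_*\le\theta_0\le\theta^*$ and
\begin{equation}\label{eq:W2}
W(t,\ba,\theta)=\frac1{2\theta}\big\|\Phi(t,\ba)-\theta\psi(t)^{d/2}\brho'(t)\big\|_Z^2+\frac\beta\theta=\frac{A_1(t,\ba)}\theta-A_2(t,\ba)+A_3(t)\theta.
\end{equation}
The functions $A_1\ge\beta$ and $A_2$ are polynomials in $\ba$, and $A_3=\frac12|\hD|\psi^d>0$.

\subsection{The regularization error}

Both problems consist of minimizing a functional of the form
\begin{equation}\label{eq:abstract}
\calI_\Lambda(\bu)=\int_0^T\bc(t)\cdot\bw(\bu(t))\,dt+\calR_\Lambda(\bu),\qquad\calR_\Lambda(\bu)=\frac12\int_0^T\Lambda\,d_t\bu\cdot d_t\bu\,dt,
\end{equation}
over $\calK=\{\bu\in\rH^1(0,T):\bu(0)=\bu_0,\ \bu(t)\in B\text{ for all }t\}$. Here $B$ is a compact box containing $\bu_0$, $\bw$ is a vector of rational functions without poles in $B$, and $\bc\in\rL^1(0,T)$ is a vector of coefficients. The matrix $\Lambda$ is diagonal, with smallest entry $\lambda_{\min}>0$ and largest entry $\lambda_{\max}$.

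In Problem~1, $\bu=\balpha$, $\Lambda=\lambda\mathbb I$, and $\bw$ lists the monomials of degree at most four. The vector $\bc(t)$ is a continuous quadratic function of $(L(t),\ff(t))$. In Problem~2, $\bu=(\balpha,\theta)$, $\bw$ lists the same monomials multiplied by $\theta^{-1}$, $1$ and $\theta$, and $\bc$ is continuous.

The direct method gives a nonempty set $\calM_\Lambda$ of global minimizers of \eqref{eq:abstract}. We denote the minimum by $E_\Lambda$ and define the regularization error
\[
\omega(\Lambda)=E_\Lambda-E_0\ge0,\qquad E_0=\int_0^T\min_{\ba\in B}\bc(t)\cdot\bw(\ba)\,dt.
\]
If $\bc$ is replaced by $\widetilde\bc$, each of $E_\Lambda$ and $E_0$ changes by at most $\max_B|\bw|\,\|\bc-\widetilde\bc\|_{\rL^1}$. When $\Lambda=\lambda\mathbb I$ we write $\lambda$ in place of $\Lambda$.

\begin{definition}[regular data]\label{def:reg}
For $0<r<\infty$ and $k=\lceil r\rceil-1$, let $\Lip_r=C^{k,r-k}[0,T]$, with scalar or vector values. Thus $\Lip_1$ is the Lipschitz class. A function is \emph{piecewise analytic} if, on each open interval of a finite partition of $[0,T]$, it agrees with a function that is real analytic near the closed interval. The \emph{data} are $(\bvarphi,\psi,\ff)$ in Problem~1, $(\brho',\psi)$ in Problem~2, and $\bc$ in \eqref{eq:abstract}. We call them \emph{regular} if they all belong to $\Lip_r$ or are all piecewise analytic, and we set
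\[
(\gamma,\nu)=\Big(\frac r{r+1},\,\min\{r,1\}\Big)\ \text{ in the first case},\qquad(\gamma,\nu)=(1,1)\ \text{ in the second}.
\]
\end{definition}

In both problems $\bc$ inherits the regularity of the data. The minimizers of $\bc(t)\cdot\bw$ do not, because they can jump. Our first lemma controls the total size of their motion. We write $\Var$ for the pointwise total variation.

\begin{lemma}[selection of bounded variation]\label{lem:sel}
For a coefficient vector $\bv{b}$, let $\sel(\bv{b})$ be the lexicographically smallest minimizer of $\bv{b}\cdot\bw$ over $B$. For every $k$ there is a constant $V_k$, depending only on $k$, $B$ and $\bw$, such that $\Var(\sel\circ\bp)\le V_k$ for every polynomial curve $\bp$ of degree at most $k$ on $\R$. If $\bc$ is piecewise analytic, then $\Var(\sel\circ\bc)<\infty$.
\end{lemma}
\begin{proof}
We use two known facts. The semialgebraic sets form an o-minimal structure, and so do the sets definable from analytic functions restricted to compact boxes \cite{vdD86}. In an o-minimal structure, the fibers of a definable set have a uniformly bounded number of connected components \cite[Chapter~3]{vdD}.

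The graph of $\sel$ is described by a first order formula in polynomial inequalities. It is therefore semialgebraic by the Tarski--Seidenberg theorem. Let $\sel_i$ be a component of $\sel$, and let $[l_i,l_i']$ be the corresponding side of $B$. The sets $\{t:\sel_i(\bp(t))>y\}$ are the fibers of one semialgebraic set, with $y$ and the coefficients of $\bp$ as parameters. Each of them is thus a union of at most $m_k$ points and intervals, and its indicator function has variation at most $2m_k$. Since
\[
\sel_i(\bp(t))=l_i+\int_{l_i}^{l_i'}\mathbf 1_{\{\sel_i(\bp(t))>y\}}\,dy,
\]
we get $\Var(\sel_i\circ\bp)\le2m_k(l_i'-l_i)$. A piecewise analytic $\bc$ is definable in the second structure, so the same argument applies to $\{t:\sel_i(\bc(t))>y\}$, with parameter $y$.
\end{proof}

\begin{lemma}[cost of smoothing]\label{lem:smooth}
Let $\bc$ be bounded, let $\ba:[0,T]\to B$ have bounded variation, and let $\eps=\lambda_{\max}^{1/2}$. Then
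\[
E_\Lambda\le\int_0^T\bc\cdot\bw(\ba)\,dt+C\eps\,(1+\Var\ba),
\]
where $C$ depends only on $B$, $\bw$ and a bound for $|\bc|$.
\end{lemma}
\begin{proof}
Extend $\ba$ by $\bu_0$ for $t<0$. The extension has variation at most $V=\Var\ba+\diam B$, whence $\int_0^T|\ba(t)-\ba(t-h)|\,dt\le hV$ for $h>0$. The average $\bu(t)=\eps^{-1}\int_0^\eps\ba(t-h)\,dh$ belongs to $\calK$ because $B$ is convex. It satisfies $\|\bu-\ba\|_{\rL^1}\le\eps V$ and
\[
2\calR_\Lambda(\bu)\le\int_0^T|\ba(t)-\ba(t-\eps)|^2\,dt\le\eps V\diam B.
\]
The claim follows, since $\bw$ is Lipschitz on $B$.
\end{proof}

\begin{theorem}[regularization error]\label{thm:reg}
For every $\bc\in\rL^1(0,T)$ we have $\omega(\Lambda)\to0$ as $\lambda_{\max}\to0$. If $\bc$ is regular, then $\omega(\Lambda)\le C\lambda_{\max}^{\gamma/2}$ for all $\Lambda$. In the H\"older case, $C$ depends on $\bc$ only through a bound for $\|\bc\|_{\Lip_r}$.
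\end{theorem}
\begin{proof}
Let $\bc$ be regular and $\eps=\lambda_{\max}^{1/2}$. The constant function $\bu_0$ gives $\omega(\Lambda)\le C$, so we may assume $\eps\le1$. If $\bc$ is piecewise analytic, we apply Lemma~\ref{lem:smooth} to $\ba=\sel\circ\bc$.

If $\bc\in\Lip_r$, we divide $[0,T]$ into $K$ equal intervals and replace $\bc$ on each of them by a Taylor polynomial of degree $\lceil r\rceil-1$. The resulting function $\bp$ satisfies $|\bc-\bp|\le CK^{-r}$. By Lemma~\ref{lem:sel}, $\ba=\sel\circ\bp$ has variation at most $CK$, including its jumps at the partition points. Since $\ba(t)$ minimizes $\bp(t)\cdot\bw$, we have $\int_0^T\bc\cdot\bw(\ba)\,dt\le E_0+CK^{-r}$. Lemma~\ref{lem:smooth} yields
\[
\omega(\Lambda)\le C(K^{-r}+K\eps),
\]
and the choice $K=\lceil\eps^{-1/(r+1)}\rceil$ gives $\omega(\Lambda)\le C\eps^\gamma$.

The first assertion follows because Lipschitz functions are dense in $\rL^1$, and $\omega(\Lambda)$ is Lipschitz with respect to $\bc\in\rL^1$ uniformly in $\Lambda$.
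\end{proof}

\section{Discretization}\label{s:disc}

Let $\tau=T/N\le1$, $t^n=n\tau$ and $I_n=(t^{n-1},t^n]$. Let $\calK_\tau$ be the set of $\bu\in\calK$ that are affine on each $I_n$. For such $\bu$ we write $\bu^n=\bu(t^n)$, and $\overline\Pi_\tau\bu$ is the step function equal to $\bu^n$ on $I_n$. Both schemes of \cite{ANV1} minimize over $\calK_\tau$ a functional of the form
\begin{equation}\label{eq:abstract_disc}
\calI_{\Lambda,\tau}(\bu)=\tau\sum_{n=1}^N\bc^n\cdot\bw(\bu^n)+\calR_\Lambda(\bu).
\end{equation}
We denote the minimum by $E_{\Lambda,\tau}$. As in \cite{ANV1}, integrals in space are evaluated exactly.

\subsection{Comparison of the optimal values}

In this subsection the vectors $\bc^n$ are arbitrary. Let $\bc_\tau=\bc^n$ on $I_n$, and define the consistency error
\[
\delta_\tau=\|\bc-\bc_\tau\|_{\rL^1}+\tau+\tau\sum_{n=1}^{N-1}|\bc^{n+1}-\bc^n|.
\]
A minimizer may have layers that are much thinner than $\tau$, and then its nodal interpolant is hard to control. We therefore sample it on all translates of the grid. Functions in $\calK$ are extended to $\R$ by their values at $0$ and $T$, and we set $D_h\bu(t)=(\bu(t)-\bu(t-h))/h$.

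\begin{lemma}[translated grids]\label{lem:shift}
For every $\bu\in\calK$,
\begin{equation}\label{eq:shift}
E_{\Lambda,\tau}\le\int_0^T\bc_\tau\cdot\bw(\bu)\,dt+\frac12\int_0^T\Lambda D_\tau\bu\cdot D_\tau\bu\,dt.
\end{equation}
In particular, $E_{\Lambda,\tau}\le E_\Lambda+\max_B|\bw|\,\|\bc-\bc_\tau\|_{\rL^1}$.
\end{lemma}
\begin{proof}
For $0<h<\tau$, let $\bu_h$ be the piecewise affine function with nodal values $\bu(t^n-h)$. It belongs to $\calK_\tau$ since $\bu(-h)=\bu_0$, so $E_{\Lambda,\tau}\le\calI_{\Lambda,\tau}(\bu_h)$. The mean of this inequality over $h\in(0,\tau)$ is \eqref{eq:shift}. Since $D_\tau\bu$ is a moving average of $d_t\bu$, Jensen's inequality bounds the last term of \eqref{eq:shift} by $\calR_\Lambda(\bu)$.
\end{proof}

In the next two statements $\bc$ is bounded, and $C$ depends only on $T$, $B$, $\bw$ and a bound for $|\bc|$ and $|\bc^n|$.

\begin{lemma}[quadrature]\label{lem:quad}
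Every $\bu\in\calK_\tau$ satisfies
\[
\calI_\Lambda(\bu)\le\calI_{\Lambda,\tau}(\bu)+C\delta_\tau+C\tau\sum_{n=1}^N|\bu^n-\bu^{n-1}|^2.
\]
\end{lemma}
\begin{proof}
Replacing $\bc$ by $\bc_\tau$ in $\calI_\Lambda$ costs at most $C\delta_\tau$. On $I_n$, the second derivative of $t\mapsto\bc^n\cdot\bw(\bu(t))$ is bounded by $C\tau^{-2}|\bu^n-\bu^{n-1}|^2$. With $\bw^n=\bw(\bu^n)$, the trapezoidal rule gives
\[
\int_{I_n}\bc^n\cdot\bw(\bu)\,dt\le\tau\,\bc^n\cdot\bw^n+\frac\tau2\,\bc^n\cdot(\bw^{n-1}-\bw^n)+C\tau|\bu^n-\bu^{n-1}|^2.
\]
Summation by parts shows that the middle terms add up to
\[
\frac\tau2\Big(\bc^1\cdot\bw^0-\bc^N\cdot\bw^N+\sum_{n=1}^{N-1}(\bc^{n+1}-\bc^n)\cdot\bw^n\Big)\le C\delta_\tau.\qedhere
\]
\end{proof}

\begin{theorem}[discretization versus regularization]\label{thm:compare}
For all $\Lambda$ and $\tau$,
\[
-C\delta_\tau\le E_\Lambda-E_{\Lambda,\tau}\le C\Big(\delta_\tau+\min\Big\{1,\frac{\tau^2}{\lambda_{\min}}\Big\}\,\omega(\Lambda)\Big).
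\]
If $\lambda_{\min}\ge\tau^2$, the same upper bound holds for $\calI_\Lambda(\bu_\tau)-E_\Lambda$, where $\bu_\tau$ is any global minimizer of \eqref{eq:abstract_disc}.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:shift}. The sum in \eqref{eq:abstract_disc} is at least $E_0-C\delta_\tau$, so
\[
E_0-C\delta_\tau+\calR_\Lambda(\bu_\tau)\le E_{\Lambda,\tau}\le E_\Lambda+C\delta_\tau.
\]
The first inequality gives $E_\Lambda-E_{\Lambda,\tau}\le\omega(\Lambda)+C\delta_\tau$, which settles the case $\lambda_{\min}\le\tau^2$. The two together give $\calR_\Lambda(\bu_\tau)\le\omega(\Lambda)+C\delta_\tau$. If $\lambda_{\min}\ge\tau^2$, it follows that
\[
\tau\sum_{n=1}^N|\bu_\tau^n-\bu_\tau^{n-1}|^2=\tau^2\|d_t\bu_\tau\|_{\rL^2}^2\le\frac{2\tau^2}{\lambda_{\min}}\,\omega(\Lambda)+C\delta_\tau.
\]
Lemma~\ref{lem:quad} then bounds $\calI_\Lambda(\bu_\tau)-E_{\Lambda,\tau}$ by the asserted quantity. We conclude with $E_{\Lambda,\tau}-C\delta_\tau\le E_\Lambda\le\calI_\Lambda(\bu_\tau)$.
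\end{proof}

\subsection{Problem 1: Fixed final time}

Let $\ff^n$ be the mean of $\ff$ over $I_n$. Let $\ff_\tau$ and $\bF_\tau(\balpha)$ be the step functions with values $\ff^n$ and $\Phi(t^n,\balpha^n)$ on $I_n$. The scheme of \cite{ANV1} minimizes
\begin{equation}\label{eq:pb1_disc}
\calJ_{\lambda,\tau}(\balpha)=\frac12\|\bF_\tau(\balpha)-\ff_\tau\|^2+\frac\lambda2\int_0^T|d_t\balpha|^2\,dt
\end{equation}
over $\calK_\tau$. This is \eqref{eq:abstract_disc}, where $\bc^n$ is obtained from $(L(t^n),\ff^n)$ in the same way as $\bc(t)$ from $(L(t),\ff(t))$. Since $L$ is continuous and $\ff_\tau\to\ff$ in $\calZ$,
\begin{equation}\label{eq:cons}
\|\bc-\bc_\tau\|_{\rL^1}\to0\qquad\text{as }\tau\to0.
\end{equation}
For regular data we abbreviate
\[
e(\lambda,\tau)=\tau^\nu+\lambda^{\gamma/2}\min\{1,\tau^2/\lambda\}.
\]
The second term is largest at $\lambda=\tau^2$, and $\nu\ge\gamma$. Hence $e(\lambda,\tau)\le2\tau^\gamma$.

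\begin{theorem}[Problem 1: uniform convergence of optimal values]\label{thm:values}
For all $\ff\in\calZ$ and $\bvarphi,\psi\in\rH^1(0,T)$ as in Section~\ref{s:min},
\begin{equation}\label{eq:unif}
\lim_{\tau\to0}\ \sup_{\lambda>0}|E_\lambda-E_{\lambda,\tau}|=0.
\end{equation}
If the data are regular, then for all $\lambda>0$ and $\tau\le1$
\begin{equation}\label{eq:rate}
-C\tau^\nu\le E_\lambda-E_{\lambda,\tau}\le C\,e(\lambda,\tau).
\end{equation}
If in addition $\lambda\ge\tau^2$, every global minimizer $\balpha_\tau$ of \eqref{eq:pb1_disc} satisfies $\calJ_\lambda(\balpha_\tau)-E_\lambda\le C\,e(\lambda,\tau)$. In the H\"older case, $C$ depends on $\ff$ only through a bound for $\|\ff\|_{\Lip_r}$.
\end{theorem}
\begin{proof}
We treat regular data first.
\begin{enumerate}[1.-]
\item \textit{Regular data:} In the H\"older case, $|\bc(t)-\bc^n|\le C\tau^\nu$ on $I_n$ and $|\bc^{n+1}-\bc^n|\le C\tau^\nu$ for all $n$. In the piecewise analytic case the same holds except for a bounded number of indices, for which these quantities are bounded. In either case $\delta_\tau\le C\tau^\nu$, and the estimates follow from Theorems~\ref{thm:compare} and~\ref{thm:reg}.

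\item \textit{General data:} Let $\widetilde\bc$ be a Lipschitz function and $\widetilde\bc^n=\widetilde\bc(t^n)$. By the same two theorems, the continuous and discrete optimal values for $\widetilde\bc$ differ by $O(\tau^{1/2})$, uniformly in $\lambda$. Both values are Lipschitz with respect to the coefficients in $\rL^1$, with constant $\max_B|\bw|$. In view of \eqref{eq:cons},
\[
\limsup_{\tau\to0}\ \sup_{\lambda>0}|E_\lambda-E_{\lambda,\tau}|\le2\max_B|\bw|\,\|\bc-\widetilde\bc\|_{\rL^1}.
\]
\end{enumerate}
The right-hand side can be made arbitrarily small, which proves \eqref{eq:unif}.
\end{proof}

We turn to the minimizers. To cover the limiting values of $\lambda$, we set $\calM_\infty=\{\balpha_0\}$. We also let $\calM_0$ be the set of measurable $\balpha$ such that $\balpha(t)$ minimizes $\|\Phi(t,\cdot)-\ff(t)\|_Z$ over $B$ for almost every $t$. This set contains $\sel\circ\bc$, because semialgebraic maps are Borel measurable.

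\begin{theorem}[Problem 1: strong convergence of global minimizers]\label{thm:strong}
Let $\ff\in\calZ$, $\tau_j\to0$ and $0<\lambda_j\to\lambda\in[0,\infty]$. Let $\balpha_j$ be a global minimizer of $\calJ_{\lambda_j,\tau_j}$. Then
\[
\dist_{\rH^1}(\balpha_j,\calM_\lambda)\to0\quad\text{if }\lambda>0,\qquad
\dist_{\rL^2}(\overline\Pi_{\tau_j}\balpha_j,\calM_0)\to0\quad\text{if }\lambda=0.
\]
In both cases $\dist_{\calZ}(\bF_{\tau_j}(\balpha_j),\bF(\calM_\lambda))\to0$. The same conclusions hold for $\balpha_j\in\calM_{\lambda_j}$, with $\overline\Pi_{\tau_j}$ omitted and $\bF_{\tau_j}$ replaced by $\bF$.
\end{theorem}
\begin{proof}
It suffices to obtain each limit along a subsequence of an arbitrary subsequence. Set $G_j=\int_0^T\bc\cdot\bw(\overline\Pi_{\tau_j}\balpha_j)\,dt\ge E_0$. Lemma~\ref{lem:shift} and \eqref{eq:cons} give
\begin{equation}\label{eq:energy}
G_j+\calR_{\lambda_j}(\balpha_j)\le E_{\lambda_j}+o(1)\le C.
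\end{equation}
\begin{enumerate}[1.-]
\item \textit{Case $0<\lambda<\infty$:} Testing with an element of $\calM_\lambda$ shows that $\limsup E_{\lambda_j}\le E_\lambda$. By \eqref{eq:energy}, a subsequence converges weakly in $\rH^1$ and uniformly to some $\balpha\in\calK$, and then $G_j\to\int_0^T\bc\cdot\bw(\balpha)\,dt$. Weak lower semicontinuity and \eqref{eq:energy} imply that $\balpha\in\calM_\lambda$ and $\calR_{\lambda}(\balpha_j)\to\calR_\lambda(\balpha)$. Convergence of the norms makes the convergence strong.

\item \textit{Case $\lambda=\infty$:} Here \eqref{eq:energy} gives $d_t\balpha_j\to0$ in $\rL^2$, so $\balpha_j\to\balpha_0$ in $\rH^1$.

\item \textit{Case $\lambda=0$:} Theorem~\ref{thm:reg} and \eqref{eq:energy} give $G_j\to E_0$. Along a subsequence we therefore have $\bc(t)\cdot\bw(\overline\Pi_{\tau_j}\balpha_j(t))\to\min_B\bc(t)\cdot\bw$ for almost every $t$. Among the minimizers of $\bc(t)\cdot\bw$ nearest to $\overline\Pi_{\tau_j}\balpha_j(t)$, let $\ba_j(t)$ be the lexicographically smallest. This is a semialgebraic function of $(\bc(t),\overline\Pi_{\tau_j}\balpha_j(t))$, so $\ba_j\in\calM_0$. By compactness of $B$, $\overline\Pi_{\tau_j}\balpha_j-\ba_j\to0$ almost everywhere, hence in $\rL^2$.

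\item \textit{Forces:} The map $\bF$ is Lipschitz from $\rL^2(0,T;B)$ to $\calZ$, and $\|\bF_{\tau_j}(\balpha_j)-\bF(\overline\Pi_{\tau_j}\balpha_j)\|\to0$ by continuity of $L$. If $\lambda>0$, we also have $\|\overline\Pi_{\tau_j}\balpha_j-\balpha_j\|_{\rL^2}\le\tau_j\|d_t\balpha_j\|_{\rL^2}\to0$. This proves the claim about the forces.
\end{enumerate}
For $\balpha_j\in\calM_{\lambda_j}$, inequality \eqref{eq:energy} holds with $\overline\Pi_{\tau_j}$ omitted, and the same steps apply.
\end{proof}

The optimal force can jump when the target varies, and the continuous and discrete jumps need not occur at the same target. To obtain estimates for the forces that are uniform in $\lambda$, we average over targets. Below, $\bF^\lambda=\bF(\balpha)$ and $\bF^{\lambda,\tau}=\bF_\tau(\balpha_\tau)$ denote the forces of arbitrary global minimizers of \eqref{eq:pb1} and \eqref{eq:pb1_disc}.

\begin{lemma}[a segment of targets]\label{lem:segment}
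Let $\ff,\fg\in\calZ$, fix $\lambda>0$ and $\tau$, and consider the targets $\ff+\xi\fg$ with $|\xi|\le1$. For all but countably many $\xi$, the numbers $\pair{\bF^\lambda,\fg}$ and $\pair{\bF^{\lambda,\tau},\fg}$ do not depend on the choice of minimizers. The same is true of $\pair{\bF(\balpha),\fg}$ for $\balpha\in\calM_0$. If $\bvarphi,\psi,\ff,\fg\in\Lip_r$, then
\begin{equation}\label{eq:segment}
\int_{-1}^1\pair{\bF^{\lambda,\tau}-\bF^\lambda,\fg}^2d\xi\le C\|\fg\|\,e(\lambda,\tau),
\end{equation}
where $C$ depends on $\ff$ and $\fg$ only through a bound for their $\Lip_r$ norms.
\end{lemma}
\begin{proof}
Write $\ff^\xi=\ff+\xi\fg$. Since $\ff^\xi_\tau$ is the orthogonal projection of $\ff^\xi$ onto step functions,
\begin{align*}
v(\xi)&:=E_\lambda-\tfrac12\|\ff^\xi\|^2=\min_{\balpha\in\calK}\Big(\tfrac12\|\bF(\balpha)\|^2+\calR_\lambda(\balpha)-\pair{\bF(\balpha),\ff^\xi}\Big),\\
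v_\tau(\xi)&:=E_{\lambda,\tau}-\tfrac12\|\ff^\xi_\tau\|^2=\min_{\balpha\in\calK_\tau}\Big(\tfrac12\|\bF_\tau(\balpha)\|^2+\calR_\lambda(\balpha)-\pair{\bF_\tau(\balpha),\ff^\xi}\Big).
\end{align*}
These are minima of affine functions of $\xi$ with slopes bounded by $C\|\fg\|$. They are therefore concave, Lipschitz, and differentiable outside a countable set. At a point of differentiability every active affine function has the same slope, so $v'=-\pair{\bF^\lambda,\fg}$ and $v_\tau'=-\pair{\bF^{\lambda,\tau},\fg}$. For $\calM_0$ we drop $\calR_\lambda$, minimize over measurable functions with values in $B$, and argue in the same way.

The difference $y=v-v_\tau$ satisfies
\begin{equation}\label{eq:y}
y=E_\lambda-E_{\lambda,\tau}-\tfrac12\|\ff^\xi-\ff^\xi_\tau\|^2,\qquad y'=\pair{\bF^{\lambda,\tau}-\bF^\lambda,\fg}.
\end{equation}
For H\"older data, $\|\ff^\xi-\ff^\xi_\tau\|\le C\tau^\nu$, and \eqref{eq:rate} gives $|y|\le Ce(\lambda,\tau)$ on $[-1,1]$. Moreover, $y'$ is the difference of two monotone functions bounded by $C\|\fg\|$. Integration by parts yields
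\[
\int_{-1}^1|y'|^2\,d\xi\le\sup|y|\,\big(2\sup|y'|+\Var y'\big)\le C\|\fg\|\,e(\lambda,\tau).\qedhere
\]
\end{proof}

\begin{theorem}[Problem 1: uniform convergence of optimal forces]\label{thm:forces}
Let $\ff\in\calZ$, and let $\fg_1,\fg_2,\dots$ span a dense subspace of $\calZ$, with $\sum_k\|\fg_k\|<\infty$. Consider the random target $\ff+\sum_k\xi_k\fg_k$, where the $\xi_k$ are independent and uniformly distributed in $[-1,1]$. For each $\lambda>0$ and $\tau$, the forces $\bF^\lambda$ and $\bF^{\lambda,\tau}$ are almost surely unique, and
\begin{equation}\label{eq:forces_strong}
\lim_{\tau\to0}\ \sup_{\lambda>0}\ \mathbb E\,\|\bF^{\lambda,\tau}-\bF^\lambda\|^2=0.
\end{equation}
If $\bvarphi,\psi,\ff\in\Lip_r$ and $\sum_k\|\fg_k\|_{\Lip_r}<\infty$, then
\begin{equation}\label{eq:forces_weak}
\mathbb E\sum_k\pair{\bF^{\lambda,\tau}-\bF^\lambda,\fg_k}^2\le C\,e(\lambda,\tau)\le2C\tau^{r/(r+1)}.
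\end{equation}
\end{theorem}
\begin{proof}
We divide the proof into three steps.
\begin{enumerate}[1.-]
\item \textit{Uniqueness:} The functions $v$ and $v_\tau$ of the previous proof depend continuously on the target. By Fubini's theorem, their partial derivatives with respect to all $\xi_k$ exist almost surely. These derivatives determine the inner products of an optimal force with every $\fg_k$. By density, they determine the force itself, as a measurable function of $(\xi_k)$. In the same way $\bF(\calM_0)$ is almost surely a single point, and $\bF(\calM_\infty)$ always is.

\item \textit{Uniform convergence:} If \eqref{eq:forces_strong} fails, the expectation stays away from zero along sequences $\tau_j\to0$ and $\lambda_j\to\lambda\in[0,\infty]$. By step~1 and Theorem~\ref{thm:strong}, both $\bF^{\lambda_j,\tau_j}$ and $\bF^{\lambda_j}$ converge almost surely to the only element of $\bF(\calM_\lambda)$. The forces are uniformly bounded, so dominated convergence gives a contradiction.

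\item \textit{Rate:} All realizations of the target lie in a bounded subset of $\Lip_r$. We apply \eqref{eq:segment} in the variable $\xi_k$ and integrate over the remaining variables. This bounds the $k$th term in \eqref{eq:forces_weak} by $C\|\fg_k\|e(\lambda,\tau)$, with $C$ independent of $k$.
\end{enumerate}
Summation over $k$ finishes the proof.
\end{proof}

\begin{remark}[scope]
The random perturbation may be arbitrarily small. The sum in \eqref{eq:forces_weak} is the square of a norm that induces the weak topology on bounded subsets of $\calZ$. We do not obtain a rate in \eqref{eq:forces_strong}. Like \cite[Theorem~3.1]{ANV1}, our results concern global minimizers, which a descent method need not find.
\end{remark}

\subsection{Problem 2: Minimizing the final time}

The scheme of \cite{ANV1} for \eqref{eq:pb2} is \eqref{eq:abstract_disc} with $\bc^n=\bc(t^n)$ and $\Lambda=\operatorname{diag}(\lambda,\dots,\lambda,\eta)$. When $\lambda$ and $\eta$ are far apart, the grid may resolve one variable and not the other, and Theorem~\ref{thm:compare} is not sufficient. We then use two features of \eqref{eq:W2}: the speed is a scalar, and $W$ is strictly convex in it. The constants below may depend on $\beta$, $\theta_*$ and $\theta^*$.

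\begin{lemma}[frozen coefficients]\label{lem:block}
Fix $\bar t\in[0,T]$ and $\ell\ge1$. Let $(\balpha^n,\theta^n)_{n=0}^\ell$ minimize
\[
\sum_{n=1}^\ell\Big(\tau W(\bar t,\balpha^n,\theta^n)+\frac\lambda{2\tau}|\balpha^n-\balpha^{n-1}|^2+\frac\eta{2\tau}|\theta^n-\theta^{n-1}|^2\Big)
\]
among all sequences in $B$ with the same first and last terms. Then
\[
\sum_{n=1}^\ell\big(|\balpha^n-\balpha^{n-1}|^2+|\theta^n-\theta^{n-1}|^2\big)\le C,
\]
with $C$ independent of $\bar t$, $\ell$, $\tau$, $\lambda$, $\eta$ and of the first and last terms.
\end{lemma}
\begin{proof}
We may assume $\ell\ge2$. Let $W_0(\theta)=\min_{\balpha_*\le\ba\le\balpha^*}W(\bar t,\ba,\theta)$.
\begin{enumerate}[1.-]
\item \textit{Rearrangement of the speed:} Choose $m\in\{1,\dots,\ell-1\}$ with $W_0(\theta^m)$ smallest. For $0<n<m$, replace $\theta^n$ by $\theta^m$ whenever it does not lie between $\theta^0$ and $\theta^m$. Then sort the terms with indices $0,\dots,m$ so that they run monotonically from $\theta^0$ to $\theta^m$. Do the same between the indices $m$ and $\ell$, again using $\theta^m$ as the replacement. The new sequence $\widetilde\theta$ has the same first and last terms, and
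\[
\sum_{n=1}^{\ell-1}W_0(\widetilde\theta^n)\le\sum_{n=1}^{\ell-1}W_0(\theta^n),\qquad
\sum_{n=1}^\ell|\widetilde\theta^n-\widetilde\theta^{n-1}|^2\le\sum_{n=1}^\ell|\theta^n-\theta^{n-1}|^2.
\]
The first inequality follows from the choice of $m$. For the second, consider one of the two parts. A nonempty open interval between consecutive sorted values contains no original value of that part, so the original sequence crosses it in a single step. The intervals crossed in the same step are disjoint. Hence the squares of their lengths add up to at most the square of that step.

\item \textit{Bound for the intensities:} By \eqref{eq:W2}, $\theta W(\bar t,\ba,\theta)$ is a polynomial of degree at most four in $\ba$, whose coefficients are polynomials of degree at most two in $\theta$. Lemma~\ref{lem:sel} provides minimizers $\ba(\theta)$ of $W(\bar t,\cdot,\theta)$ with variation at most $V_2$ on $[\theta_*,\theta^*]$. Put $\widetilde\balpha^n=\ba(\widetilde\theta^n)$ for $0<n<\ell$, and keep the first and last terms. Passing to $(\widetilde\balpha,\widetilde\theta)$ increases neither the sum of the values of $W$ nor the sum containing $\eta$. Since $\widetilde\theta$ has two monotone parts, minimality gives
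\[
\sum_{n=1}^\ell|\balpha^n-\balpha^{n-1}|^2\le\sum_{n=1}^\ell|\widetilde\balpha^n-\widetilde\balpha^{n-1}|^2\le2(V_2+\diam B)\diam B.
\]

\item \textit{Bound for the speed:} The minimizer $\vartheta(\ba)$ of $W(\bar t,\ba,\cdot)$ is the projection of $(A_1/A_3)^{1/2}$ onto $[\theta_*,\theta^*]$. It is Lipschitz in $\ba$, uniformly in $\bar t$, because $A_1\ge\beta$ and $A_3\ge c$. Keep $\balpha$ and replace $\theta^n$ by $\vartheta(\balpha^n)$ for $0<n<\ell$. Minimality now gives
\[
\sum_{n=1}^\ell|\theta^n-\theta^{n-1}|^2\le2(\theta^*-\theta_*)^2+C\sum_{n=1}^\ell|\balpha^n-\balpha^{n-1}|^2.
\]
\end{enumerate}
Together with step~2, this proves the lemma.
\end{proof}

\begin{theorem}[Problem 2: uniform convergence]\label{thm:pb2}
For Problem~2 the following statements hold.
\begin{enumerate}[(a)]
\item The error $\sup_{\lambda,\eta>0}|E_\Lambda-E_{\Lambda,\tau}|$ tends to zero as $\tau\to0$. If $\brho',\psi\in\Lip_r$ with $r\le1$, it is at most $C\tau^{r/(r+1)}$.
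\item If the data are regular and $R^{-1}\le\eta/\lambda\le R$, then $|E_\Lambda-E_{\Lambda,\tau}|\le C_R\,e(\lambda,\tau)$.
\item For fixed $\lambda,\eta>0$, the $\rH^1$ distance from any discrete global minimizer to $\calM_\Lambda$ tends to zero as $\tau\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For regular data we again have $\delta_\tau\le C\tau^\nu$, so (b) follows from Theorems~\ref{thm:compare} and~\ref{thm:reg}. Step~1 in the proof of Theorem~\ref{thm:strong} uses only the form \eqref{eq:abstract} and \eqref{eq:cons}, and it gives (c).

To prove (a), let $\varpi$ be the modulus of continuity of $\bc$, and let $1\le\ell\le N$. Group the time steps into $K=\lceil N/\ell\rceil$ blocks of at most $\ell$ consecutive steps, and note that $\tau K\le2T/\ell$. On each block, replace $\bc^n$ by the value of $\bc$ at the end of the block. This changes the discrete optimal value by at most $C\varpi(\ell\tau)$. The consistency error of the new coefficients is at most $C(\varpi(\ell\tau)+\tau K)$.

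Let $\bu$ be a global minimizer of the modified discrete problem. Lemma~\ref{lem:block} applies on each block, so $\sum_n|\bu^n-\bu^{n-1}|^2\le CK$. Lemma~\ref{lem:quad}, used with the new coefficients, yields
\[
E_\Lambda\le\calI_\Lambda(\bu)\le E_{\Lambda,\tau}+C\big(\varpi(\ell\tau)+\ell^{-1}\big).
\]
Lemma~\ref{lem:shift} gives $E_{\Lambda,\tau}\le E_\Lambda+C\varpi(\tau)$. We take $\ell=\lceil N^{1/2}\rceil$ for the first claim in (a). For the second, $\varpi(h)\le Ch^r$ and we take $\ell=\lceil N^{r/(r+1)}\rceil$.
\end{proof}

We do not know whether the rate in (a) persists for $r>1$. The lower bounds that follow are for Problem~1 only.

\section{Examples: Sharpness of the estimates}\label{s:ex}

In this section $0<r<\infty$ is fixed, and we assume that
\begin{equation}\label{eq:hyp_sharp}
n_p\ge2,\qquad\bx_i\ne\bx_j\ \text{ for }i\ne j,\qquad B=[-b,b]^{n_p}\ \text{ with }b>0,\qquad\bvarphi,\psi\in\Lip_r.
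\end{equation}
The dipole directions and $\balpha_0\in B$ are arbitrary. The configuration of eight dipoles used in \cite[Section~4]{ANV1} is of this kind.

\subsection{Prescribing the tracking term}

We first show that the target can be used to prescribe the quadratic part of the integrand.

\begin{lemma}[independence of the dipole forces]\label{lem:inj}
The map $L(t)$ is injective for every $t$. Consequently, for every curve $S\in\Lip_r$ of symmetric matrices, the target $\ff=L(L^*L)^{-1}S$ satisfies
\[
(\Phi(t,\ba),\ff(t))_Z=\ba^\top S(t)\ba,\qquad\|\ff(t)\|_Z\le C|S(t)|,\qquad\|\ff\|_{\Lip_r}\le C\|S\|_{\Lip_r}.
\]
\end{lemma}
\begin{proof}
Suppose $L(t)S=0$. The function $\sum_{i,j}S_{ij}\bH_i\cdot\bH_j$ is analytic on the connected set $\R^d\setminus\{\bx_1,\dots,\bx_{n_p}\}$, is constant on a ball, and tends to zero at infinity. It therefore vanishes. Fix $i$ and put $\by=\bx-\bx_i$. As $\by\to0$, we have $|\bH_i|^2\ge|\by|^{-2d}$, while all other terms are $O(|\by|^{-d})$. Thus $S_{ii}=0$.

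Near $\bx_i$ we can write $\sum_{j\ne i}S_{ij}\bH_j=\nabla p$ with $p$ harmonic. The product $\bH_i\cdot\nabla p$ equals $-\frac12\sum_{j,l\ne i}S_{jl}\bH_j\cdot\bH_l$, so it extends analytically to $\bx_i$. Suppose that $p$ is not constant. Let $p_k$ be its lowest nonzero homogeneous Taylor term of degree $k\ge1$, which is a harmonic polynomial. By \eqref{eq:dipole},
\[
d\,(\hd_i\cdot\by)(\by\cdot\nabla p)-|\by|^2\,\hd_i\cdot\nabla p=|\by|^{d+2}\,\bH_i\cdot\nabla p.
\]
Comparing the terms that are homogeneous of degree $k+1$, we find a polynomial $P$ with
\[
d\,k\,(\hd_i\cdot\by)\,p_k-|\by|^2\,\hd_i\cdot\nabla p_k=|\by|^{d+2}P.
\]
If $d=3$ this forces $P=0$, because $|\by|$ is not a rational function. In both dimensions, $|\by|^2$ therefore divides $(\hd_i\cdot\by)p_k$. Being irreducible over $\R$, it divides $p_k$. But no nonzero polynomial multiple of $|\by|^2$ is harmonic \cite[Chapter~5]{ABR}, a contradiction.

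Hence $\sum_{j\ne i}S_{ij}\bH_j$ vanishes near $\bx_i$, and by analyticity wherever it is defined. Its singularity at $\bx_j$ then gives $S_{ij}=0$. This proves injectivity. It follows that $(L^*L)^{-1}\in\Lip_r$, and the remaining claims follow from $\Phi(t,\ba)=L(t)(\ba\ba^\top)$.
\end{proof}

\subsection{A target that oscillates between two wells}

We choose a target that is equally close to two attainable forces, and add a small oscillation that favors each of them in turn. A minimizer must then switch many times, and the scheme underestimates the cost of these switches.

\begin{theorem}[Problem 1: lower bounds]\label{thm:sharp}
Assume \eqref{eq:hyp_sharp}. There exist $\lambda_0>0$, a target $\ff_0\in\Lip_r$ and, for each $\lambda\le\lambda_0$, a function $\fg_\lambda$ with $\|\fg_\lambda\|_{\Lip_r}\le C$, such that the following holds.
\begin{enumerate}[(a)]
\item For the target $\ff_0+\fg_\lambda$ and every $\tau\le1$,
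\begin{equation}\label{eq:lower}
E_\lambda-E_{\lambda,\tau}\ge c\,\lambda^{\gamma/2}\min\{1,\tau^2/\lambda\}-C\tau^\nu.
\end{equation}
In particular, for every sufficiently large fixed $R$ and all small $\tau$,
\[
c\,\tau^{r/(r+1)}\le\sup_{\|\ff\|_{\Lip_r}\le R}\ \sup_{\lambda>0}|E_\lambda-E_{\lambda,\tau}|\le C_R\,\tau^{r/(r+1)}.
\]
\item If $\lambda=\tau^2$ and $\tau$ is small, the targets $\ff_0+\xi\fg_\lambda$ satisfy
\[
\int_0^1\pair{\bF^{\lambda,\tau}-\bF^\lambda,\fg_\lambda}^2d\xi\ge c\,\|\fg_\lambda\|\,\tau^\gamma.
\]
Moreover, for some $\xi\in(0,1)$, every choice of global minimizers gives $\|\bF^{\lambda,\tau}-\bF^\lambda\|\ge c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eps=\sqrt\lambda$. We proceed in six steps.
\begin{enumerate}[1.-]
\item \textit{Wells of equal depth:} Let $\bv{v}_\pm=b(\pm1,1,\dots,1)^\top$, and let $\varrho(\ba)$ be the distance from $\ba$ to the four vertices $\pm\bv{v}_+,\pm\bv{v}_-$. Define the quadratic forms
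\[
\chi(\ba)=\frac{a_1a_2}{b^2},\qquad q(\ba)=a_1^2+(a_2+\dots+a_{n_p})^2.
\]
We have $|\chi|\le1$ on $B$, $\chi(\pm\bv{v}_+)=1$ and $\chi(\pm\bv{v}_-)=-1$. The form $q$ takes the same value at the four vertices. For $\ba\in B$,
\[
q(\bv{v}_+)-q(\ba)\ge b\Big[\big(b-|a_1|\big)+\big((n_p-1)b-|a_2+\dots+a_{n_p}|\big)\Big]\ge b\,\varrho(\ba),
\]
because the bracket is the $\ell^1$ distance from $\ba$ to one of these vertices.

Let $Q(t,\ba)=\frac12\|\Phi(t,\ba)\|_Z^2$ and $\mu(t)=\frac12(Q(t,\bv{v}_+)-Q(t,\bv{v}_-))$. Since $Q$ is even in $\ba$, the function $Q-\mu\chi$ also takes the same value at the four vertices. It is Lipschitz in $\ba\in B$, uniformly in $t$. For a sufficiently large constant $M$ we thus have
\[
U(t,\ba):=(Q-\mu\chi-Mq)(t,\ba)-(Q-\mu\chi-Mq)(t,\bv{v}_+)\ge\varrho(\ba)\qquad\text{on }[0,T]\times B,
\]
and $U=0$ at the four vertices. Let $\ff_0$ be the target that Lemma~\ref{lem:inj} associates with the quadratic form $Mq+\mu(t)\chi$.

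\item \textit{The oscillation:} For a constant $\sigma\in(0,1]$ to be fixed in step~3, and for $\eps\le\sigma$, let
\[
K=\big\lfloor(\sigma/\eps)^{1/(r+1)}\big\rfloor\ge1,\qquad\zeta(t)=K^{-r}\cos(2\pi Kt/T).
\]
Let $\fg_\lambda$ be the target associated with $\zeta(t)\chi$. Then $\|\fg_\lambda\|_{\Lip_r}\le C$ and $\|\fg_\lambda\|\le CK^{-r}$, with $C$ independent of $K$. For the target $\ff_0+\fg_\lambda$,
\[
\bc(t)\cdot\bw(\ba)-\min_B\bc(t)\cdot\bw=U(t,\ba)+|\zeta(t)|-\zeta(t)\chi(\ba).
\]
The minimum is attained at $\bv{v}_+$ where $\zeta\ge0$ and at $\bv{v}_-$ elsewhere. This selection has $2K$ jumps, so Lemma~\ref{lem:smooth} gives $\omega(\lambda)\le C_0K\eps$, with $C_0$ independent of $\sigma$. Any $\balpha\in\calM_\lambda$ therefore satisfies
\begin{equation}\label{eq:budget}
\int_0^T\varrho(\balpha)\,dt+\int_0^T\big(|\zeta|-\zeta\chi(\balpha)\big)\,dt+\frac{\eps^2}2\|d_t\balpha\|_{\rL^2}^2\le C_0K\eps,
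\end{equation}
and each of the three terms is nonnegative.

\item \textit{The minimizer switches often:} Let $\bz(t)$ be the projection of $2\balpha(t)$ onto $B$. Then $|z_i-\alpha_i|\le b-|\alpha_i|$ for each $i$, and hence $|\bz-\balpha|\le\varrho(\balpha)$. Using \eqref{eq:budget}, $|\zeta|\le1$ and $K\eps\le\sigma K^{-r}$, we obtain
\[
\int_0^T\zeta\,\chi(\bz)\,dt\ge\int_0^T|\zeta|\,dt-C_1K\eps\ge\Big(\frac{2T}\pi-C_1\sigma\Big)K^{-r},
\]
with $C_1$ independent of $\sigma$. We fix $\sigma$ so that $C_1\sigma\le T/\pi$, and set $\lambda_0=\sigma^2$. Both $K\eps$ and $K^{-r}$ are then comparable to $\eps^\gamma$. The primitive of $\zeta$ that vanishes at $0$ also vanishes at $T$, and is bounded by $TK^{-r-1}/(2\pi)$. Integration by parts gives $\int_0^T|d_t\chi(\bz)|\,dt\ge2K$.

On the open set where $\varrho(\balpha)<b/2$, the function $\bz$ is locally constant. By \eqref{eq:budget} the complement has measure at most $CK\eps$, and there $|d_t\bz|\le2|d_t\balpha|$. The Cauchy--Schwarz inequality and \eqref{eq:budget} yield
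\begin{equation}\label{eq:TV}
cK\le\int_0^T|d_t\bz|\,dt\le C(K\eps)^{1/2}\|d_t\balpha\|_{\rL^2}\le CK.
\end{equation}
In particular, $\|d_t\balpha\|_{\rL^2}^2\ge c_1K/\eps$.

\item \textit{Difference quotients lose energy:} Extend $\balpha$ and $\bz$ to $\R$ by constants, and put
\[
\mathcal D(h)=\|d_t\balpha\|_{\rL^2(\R)}^2-\|D_h\balpha\|_{\rL^2(\R)}^2.
\]
For $h\ge\eps$, \eqref{eq:budget} and \eqref{eq:TV} give
\[
\int_0^{T+h}|\balpha(t)-\balpha(t-h)|\,dt\le2\int_{-h}^{T+h}|\balpha-\bz|\,dt+h\int_0^T|d_t\bz|\,dt\le CKh.
\]
Since $\balpha$ is bounded and $D_h\balpha$ vanishes outside $(0,T+h)$, it follows that $\|D_h\balpha\|^2_{\rL^2(\R)}\le C_2K/h$. For $h_0=\eps\max\{1,2C_2/c_1\}$ we conclude that $\mathcal D(h_0)\ge c_1K/(2\eps)$.

To pass from $h_0$ to $\tau$, we use Plancherel's identity:
\[
\mathcal D(h)=\int_\R\Big(1-\frac{\sin^2(hs/2)}{(hs/2)^2}\Big)\big|\widehat{d_t\balpha}(s)\big|^2\,ds.
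\]
The factor in parentheses lies between two absolute positive multiples of $\min\{1,h^2s^2\}$. Moreover, $\min\{1,\tau^2s^2\}\ge\min\{1,\tau^2/h_0^2\}\min\{1,h_0^2s^2\}$. Therefore
\[
\mathcal D(\tau)\ge c\min\{1,\tau^2/h_0^2\}\,\mathcal D(h_0)\ge c\min\{1,\tau^2/\lambda\}\,K/\eps.
\]

\item \textit{Proof of (a):} We apply \eqref{eq:shift} to $\balpha$. Since $\|\bc-\bc_\tau\|_{\rL^1}\le C\tau^\nu$,
\[
E_{\lambda,\tau}\le E_\lambda+C\tau^\nu-\frac{\eps^2}2\mathcal D(\tau)\le E_\lambda+C\tau^\nu-cK\eps\min\{1,\tau^2/\lambda\}.
\]
This is \eqref{eq:lower}, because $K\eps\ge c\lambda^{\gamma/2}$. The two-sided bound follows from \eqref{eq:rate} and from \eqref{eq:lower} with $\lambda=\tau^2$, since $\nu>\gamma$.

\item \textit{Proof of (b):} Let $\lambda=\tau^2$, and let $y$ be the function \eqref{eq:y} for the targets $\ff_0+\xi\fg_\lambda$. By (a), $y(1)\ge c\tau^\gamma-C\tau^\nu$. For $\xi=0$ the constant $\bv{v}_+$ is a pointwise minimizer, so Lemma~\ref{lem:smooth} gives $\omega(\lambda)\le C\tau$. Theorem~\ref{thm:compare} then gives $|y(0)|\le C\tau^\nu$. For small $\tau$ we obtain
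\[
\int_0^1\pair{\bF^{\lambda,\tau}-\bF^\lambda,\fg_\lambda}d\xi=y(1)-y(0)\ge c\tau^\gamma,\qquad\|\fg_\lambda\|\le C\tau^\gamma.
\]
The first claim follows from the Cauchy--Schwarz inequality. For the second, choose $\xi$ outside the countable set of Lemma~\ref{lem:segment} at which the integrand is at least $c\tau^\gamma$, and divide by $\|\fg_\lambda\|$.
\end{enumerate}
The proof is complete.
\end{proof}

\begin{remark}[role of the averaging]
Part (b) shows that \eqref{eq:segment} has the right order at $\lambda=\tau^2$. It also shows that the optimal forces do not converge uniformly with respect to both $\lambda$ and the targets in a sufficiently large ball of $\Lip_r$. Thus the expectation in \eqref{eq:forces_strong} cannot be replaced by a supremum over such a ball.
\end{remark}

\begin{remark}[first order accuracy]
Let $r\ge1$. By \eqref{eq:rate}, the error in the optimal value is $O(\tau)$ uniformly for $\lambda$ outside the window
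\[
\tau^{2(r+1)/r}<\lambda<\tau^{2(r+1)/(r+2)}.
\]
Under \eqref{eq:hyp_sharp}, estimate \eqref{eq:lower} shows that first order is lost in the worst case for $\lambda=\tau^p$ whenever $p$ lies strictly between these two exponents.

First order cannot be exceeded uniformly in $\lambda$, even for analytic data. Indeed, take $\ff=0$ and let $\lambda\to\infty$. The error then tends to that of the rectangle rule for $t\mapsto\frac12\|\Phi(t,\balpha_0)\|_Z^2$. This has exact order $\tau$ whenever the function takes different values at $0$ and $T$.
\end{remark}

\end{document}
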